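# How many constant pieces does the arrival density need in queues fed by $K$ customers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider queues fed by $K$ customers whose arrival times are i.i.d. on $[0,T]$ with probability density function (pdf) $f$. We ask how many pieces a piecewise constant substitute for $f$ needs in order to reproduce the tail probabilities of the time-dependent queue length within a fixed tolerance $\epsilon\in(0,1)$. We call a service mechanism monotone if postponing an arrival never hastens departures; first-come first-served multi-server queues are examples. We first obtain an exact formula for the worst-case error over monotone mechanisms. Next, for a positive, nonconstant $C^1$ pdf replaced by its interval averages, we show that the least number of pieces that works for all times and all monotone mechanisms is asymptotic, as $K\to\infty$, to

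$$\Big(\frac{K}{24z_\epsilon^2}\Big)^{1/3}\int_0^T\Big(\frac{f'(s)^2}{f(s)}\Big)^{1/3}ds,\qquad z_\epsilon=2\Phi^{-1}\Big(\frac{1+\epsilon}{2}\Big),$$

where $\Phi$ is the standard normal distribution function. Other step heights can save less than 4% asymptotically. Without monotonicity, the required order is $K^{1/2}$. For Markovian queues whose departure rate is nondecreasing in the queue length, the cube-root order also suffices in the 1-norm, at all times before the last piece.

## 1 Introduction

Demand at a cafeteria or a clinic changes gradually over the day. In a numerical study, it is usually represented by a step function, because a Markovian queue is then time-homogeneous on each step. The analyst has to decide how many steps to use. This affects both the cost of the computation and the accuracy of its output.

*Queues with a fixed number of customers.* Hayashi, Inoue and Takine [4] study the continuous-time binomial process (CTBP), in which $K$ customers choose their arrival times independently from a pdf $f$ on $[0,T]$. They reduce the queue to one with Poisson arrivals, under a weak condition on the service mechanism. For Markovian queues in which $f$ is constant on each of $N$ intervals, they compute the queue length distribution with a prescribed truncation error. Their example has $K\approx1{,}000$, $N=30$ and a truncation error of $10^{-14}$.

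*Motivation.* If the steps stand for a smooth arrival profile, the output contains a second error, which the truncation bound does not cover. Our question is *how fast $N$ must grow with $K$ to keep this error small*.

A simple approach is to make the two arrival processes close in total variation. It requires $N$ of order $K^{1/2}$, since the discrepancies of the individual pieces accumulate. A queue can remember arrivals from many pieces ago, so one might expect a similar accumulation in the queue length. We show that it does not occur in monotone queues, however long their memory is.

*Related Work.* Scaling limits for queues with CTBP arrivals are derived in [1, 6], transforms in [2], and numerical procedures in [4, 5]. These papers take the arrival profile as given.

Perturbation bounds for Markov chains, such as [14], are proportional to the difference between the transition rates, which here is of order $K/N$. Their constants depend on the mixing rate of the particular chain. Kim and Whitt [10] discuss the choice of intervals for statistical tests of arrival data.

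The closest work we know of is by Zheng, Honnappa and Glynn [15]. They replace a rapidly fluctuating Poisson intensity by its average and show that weak convergence can hold while convergence in total variation fails. They also derive first-order corrections for arrival counts and infinite-server queues. The expected number of arrivals stays bounded in their limit. We are not aware of an earlier sharp result on the number of pieces as the population grows.

Some of our ingredients are classical. We use isotonic regression [12], which is applied to likelihood ratios in [13], and the idea of a least favorable pair of distributions [7]. Cube-root rules are familiar for histograms with equal and variable cells [3, 8], where they balance bias against sampling noise. The time scale $K^{-1/3}$ at the onset of overload goes back to Newell [11]; see also [1].

*Main Contributions.* For two pdfs that are bounded and bounded away from zero, we determine the largest difference between tail probabilities over all monotone mechanisms, for every finite $K$ (Theorem 4).

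For a positive, nonconstant $C^1$ pdf, this leads to the cube-root law with its exact constant (Theorem 7). The exponent becomes $1/4$ if one observation time is fixed in advance and $f$ is not constant before it. It becomes $1/2$ if monotonicity is dropped (Theorem 9). These are worst-case statements, in which the mechanism may depend on $K$ and on the step function.

For the Markovian queues of Remark 2 and equal pieces, we prove a 1-norm bound that is uniform in the service parameters and valid before the last piece (Theorem 10). We also show that $K^{1/3}$ is the threshold for equal pieces in an ordinary CTBP/M/$c$ queue that passes transversally into overload (Theorem 12).

Section 2 describes the model, and Section 3 derives the worst-case error. Section 4 determines the number of pieces. Section 5 treats Markovian queues and gives a numerical illustration. Section 6 concludes the paper.

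## 2 Model

The system is empty at time 0. Let $X_1<\dots<X_K$ be the ordered arrival times. Let $A(t)$ and $D(t)$ count the arrivals and departures in $[0,t]$, and put $L(t)=A(t)-D(t)$.

As in [4], the system does not anticipate arrivals. A *service mechanism* thus specifies the conditional law of $D(t)$ given the arrival times in $[0,t]$. We feed the same mechanism with two pdfs $f$ and $g$, and write $\Pr_f$ and $\Pr_g$ for the resulting laws. The distribution functions of $f$ and $g$ are $F$ and $G$, and

$$H(s)=F(s)-G(s).$$

The error of interest is

$$e(t)=\max_{\ell\ge0}\big|\Pr\nolimits_f[L(t)>\ell]-\Pr\nolimits_g[L(t)>\ell]\big|.$$

**Assumption 1 (Monotonicity at $t$).** For all $k$ and $j$,

$$\Pr[D(t)\ge j\mid A(t)=k,\ (X_1,\dots,X_k)=(x_1,\dots,x_k)]$$

is nonincreasing in $(x_1,\dots,x_k)$ in the componentwise order.

Whenever we bound $e(t)$ over monotone mechanisms, we mean all mechanisms that are monotone at $t$.

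**Remark 2.** Two standard classes are monotone at every $t$.

(i) *First-come first-served (FCFS) queues.* There are $c\le\infty$ servers, and the $i$-th arriving customer needs service time $S_i$. The vector $(S_1,\dots,S_K)$ is independent of the arrivals and otherwise arbitrary. Service starts at $B_i=X_i$ for $i\le c$. For $i>c$, $B_i$ is the larger of $X_i$ and the $(i-c)$-th smallest of $B_j+S_j$, $j<i$. By induction, every departure time is nondecreasing in the arrival times (cf. [9]).

(ii) *Markovian queues.* Departures occur one at a time, at rate $\mu_\ell(s)$ when $\ell$ customers are present at time $s$. The rates are bounded in $s$ and nondecreasing in $\ell$, with $\mu_0=0$. This covers the CTBP/M/$c$ queue, time-varying staffing and exponential abandonment. In this paper, "Markovian" refers to this class.

In the *basic coupling* of two such queues of lengths $\ell\le\ell'$, both lose a customer at rate $\mu_\ell(s)$, and only the longer does at rate $\mu_{\ell'}(s)-\mu_\ell(s)$. With common arrivals, their order is preserved and their gap never grows. Suppose one arrival is postponed from $s$ to $s'\le t$. The original queue leads by at most one just before $s'$, so it is no longer than the other from $s'$ on. This gives Assumption 1.

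A *step pdf with $N$ pieces* is constant on each interval $(T_{n-1},T_n]$ of a partition $0=T_0<\dots<T_N=T$. We call it the *averaged pdf* if its value on each piece is the average of $f$ there. Equivalently, $H(T_n)=0$ for all $n$.

## 3 Connection to a model with monotone likelihood ratio

In this section, $f$ and $g$ are bounded and bounded away from zero on $[0,T]$, and $t\in(0,T]$ is fixed. We construct a pdf $f^*$ that retains exactly the part of the difference between $f$ and $g$ that can lengthen a monotone queue. For $t>T$, the same arguments apply with the construction made at $T$.

### 3.1 The auxiliary pdf

Let $C$ be the greatest convex minorant of $u\mapsto F(G^{-1}(u))$ on $[0,G(t)]$. Define

$$r(s)=\begin{cases}C'(G(s)),&0\le s\le t,\\[1mm] \dfrac{1-F(t)}{1-G(t)},&t<s\le T,\end{cases}\qquad\qquad f^*=rg,$$

where $C'$ is a one-sided derivative. On $[0,t]$, $r$ is the isotonic regression of $f/g$ with weight $g$. Let $F^*(s)=\int_0^sf^*$.

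**Lemma 3.** *The function $f^*$ is a pdf with the following properties.*

1. *$r$ is nondecreasing on $[0,t]$, and $\sup|r-1|\le\sup|f/g-1|$.*
2. *$F^*\le F$ on $[0,t]$, with equality at $0$ and $t$.*
3. *The pair $(1\{X\le t\},r(X))$ has the same law whether $X$ has pdf $f$ or $f^*$.*

*Proof.* The minorant agrees with the curve at both endpoints, and its slopes lie between the infimum and the supremum of the slopes of the curve. Since $F^*=C\circ G$ on $[0,t]$, $f^*$ is a pdf and the first two properties hold.

On each component of the open set $\{s\in(0,t):F^*(s)<F(s)\}$, the minorant is linear. Hence $r$ is constant there, and $f$ and $f^*$ give the component the same mass. On the rest of $[0,t]$ we have $F^*=F$, so $f^*=f$ almost everywhere. On $(t,T]$, $r$ is again constant and the masses agree. ∎

### 3.2 The worst-case error

Let $\Lambda=\prod_{i=1}^Kr(X_i)$. Then

$$\Delta(t)=\mathrm E_g[(\Lambda-1)^+]$$

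is the total variation distance between the CTBPs with pdfs $f^*$ and $g$.

**Theorem 4.** *For every $K\ge1$,*

$$\max\big\{\Pr\nolimits_f[L(t)>\ell]-\Pr\nolimits_g[L(t)>\ell]\big\}=\mathrm E_g\big[(\Lambda-1)^+1\{A(t)\ge1\}\big]\le\Delta(t),\tag{1}$$

*where the maximum is over $\ell\ge0$ and all mechanisms that are monotone at $t$. The worst error of the opposite sign is obtained by interchanging $f$ and $g$.*

*Proof.* Let $q$ be the conditional probability of $\{L(t)>\ell\}$ given the arrival times. It lies in $[0,1]$ and vanishes when $A(t)=0$.

By Lemma 3(2), we can couple each customer's arrival times $Y\sim f$ and $Y^*\sim f^*$ so that either both exceed $t$, or $Y\le Y^*\le t$. Assumption 1 then gives $\mathrm E_f[q]\le\mathrm E_{f^*}[q]$. Therefore

$$\mathrm E_f[q]-\mathrm E_g[q]\le\mathrm E_g[(\Lambda-1)q]\le\mathrm E_g\big[(\Lambda-1)^+1\{A(t)\ge1\}\big].$$

For equality, consider a mechanism that holds all customers until time $t$, and releases them at $t$ if and only if $\Lambda\le1$. Since $r$ is constant after $t$, $\Lambda$ is determined by the arrivals in $[0,t]$. By Lemma 3(1), the mechanism is monotone at $t$. It satisfies

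$$\{L(t)>0\}=\{\Lambda>1,\ A(t)\ge1\}.$$

By Lemma 3(3), this event has the same probability under $f$ and $f^*$. Both inequalities above are thus equalities for $\ell=0$. ∎

To estimate $\Delta(t)$, put $\chi^2(t)=\int_0^T(r-1)^2g$. Relative entropy is additive over customers and is at most $\chi^2(t)$ for each. Pinsker's inequality therefore gives

$$\Delta(t)\le\sqrt{K\chi^2(t)/2}.\tag{2}$$

**Lemma 5.** *Let $U$ be a Lipschitz function on $[0,t]$ with $U\le H$, $U(0)=0$ and $U(t)=H(t)$. Then*

$$\chi^2(t)\le\int_0^t\frac{U'(s)^2}{g(s)}\,ds+\frac{H(t)^2}{1-G(t)},\tag{3}$$

*where the last term is absent if $t=T$.*

*Proof.* The last term equals $\int_t^T(r-1)^2g$. Lemma 3(3) gives $\int_0^t(r-1)(f-f^*)=0$. Integration by parts then yields

$$\int_0^t(r-1)^2g=\int_0^t(r-1)H'=\int_0^t(r-1)U'-\int_0^t(H-U)\,dr\le\int_0^t(r-1)U'.$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Corollary 6.** *Let $a=\sup(|f-g|/\min(f,g))$ and $b=\sup|H|$. For every $t>0$ and every monotone mechanism,*

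$$e(t)\le\sqrt{2Kab}.$$

*In particular, suppose $f\ge f_{\min}>0$ has Lipschitz constant $\beta$, and $g$ is the averaged pdf on $N$ equal pieces. Then*

$$e(t)\le\beta\sqrt{\frac{KT^3}{8f_{\min}N^3}}.\tag{4}$$

*Proof.* Take $U(s)=\max\{\min_{[0,s]}H,\ \min_{[s,t]}H\}$ in Lemma 5. Almost everywhere, $U'$ is either $0$ or $f-g$, and $\int_0^t|U'|\le3b$. The integral in (3) is thus at most $3ab$.

Since $|H(t)|\le a(1-G(t))$, the last term is at most $ab$. Now apply (1) and (2), and repeat with $f$ and $g$ interchanged.

For pieces of length $h=T/N$, we have $|f-g|\le\beta h/2$, $g\ge f_{\min}$ and $|H|\le\beta h^2/8$. This gives (4). ∎

By conditioning on the number of arrivals and using Jensen's inequality, Corollary 6 also holds for Poisson arrivals with rates $Kf$ and $Kg$.

## 4 The number of pieces

From now on, $f$ is positive, nonconstant and continuously differentiable on $[0,T]$. We write $f_{\min}=\min f$ and $\beta=\max|f'|$. We fix $\epsilon\in(0,1)$, and define $z_\epsilon$ and $I(f)$ by

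$$2\Phi(z_\epsilon/2)-1=\epsilon,\qquad I(f)=\int_0^T\big(f'(s)^2/f(s)\big)^{1/3}ds.$$

### 4.1 The cube-root law

We consider the least number of pieces for which $e(t)\le\epsilon$ for all $t>0$, under three requirements:

- $N_{\rm mon}(K)$: $g$ is an averaged pdf, and the bound holds for all monotone mechanisms.
- $N_{\rm FCFS}(K)$: $g$ is an averaged pdf, and the bound holds for all FCFS queues of Remark 2.
- $N_{\rm det}(K)$: $g$ is any step pdf, and the bound holds for all infinite-server queues with a constant service time.

The partition may be chosen freely in each case. Clearly $N_{\rm det}\le N_{\rm FCFS}\le N_{\rm mon}$.

**Theorem 7.** *Under the assumptions of this section,*

$$\lim_{K\to\infty}\frac{N_{\rm mon}(K)}{K^{1/3}}=\lim_{K\to\infty}\frac{N_{\rm FCFS}(K)}{K^{1/3}}=\frac{I(f)}{(24z_\epsilon^2)^{1/3}},\tag{5}$$

$$\liminf_{K\to\infty}\frac{N_{\rm det}(K)}{K^{1/3}}\ge\frac{I(f)}{(27z_\epsilon^2)^{1/3}}.\tag{6}$$

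Note that $(24/27)^{1/3}>0.96$. Thus, even with free step heights and only constant service times to consider, one saves less than 4% of the pieces asymptotically.

The upper bound rests on the following lemma. It says that, apart from boundary terms, $\chi^2(t)$ is no larger than the discrepancy of half of one piece near $t$.

**Lemma 8.** *Let $w$ be positive and continuous on $[0,T]$, and put $\rho=f'^2/(fw^3)$. Let $g$ be the averaged pdf on the partition with*

$$\int_{T_{n-1}}^{T_n}w=h,\qquad h=\frac1N\int_0^Tw.$$

*As $N\to\infty$, uniformly in $t\in(0,T]$,*

$$\chi^2(t)\le\frac{h^3}{24}\big(\rho(t)+\rho(0)+2\rho(T)+o(1)\big).$$

*The same bound holds when $f$ and $g$ are interchanged in the definition of $\chi^2(t)$.*

The proof of Lemma 8 is in Appendix A.

*Proof of Theorem 7.* **Upper bound.** Fix $\gamma>0$. Choose $w$ such that

$$\rho\le1,\qquad \rho(0),\rho(T)\le\gamma,\qquad \int_0^Tw\le I(f)+\gamma.$$

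Such a $w$ is obtained by adding to $(f'^2/f)^{1/3}$ a small constant and narrow peaks at the two endpoints. Take

$$N=\Big\lceil\Big(\frac{K(1+4\gamma)}{24z_\epsilon^2}\Big)^{1/3}\int_0^Tw\Big\rceil.$$

Lemma 8 gives $\limsup_K\sup_tK\chi^2(t)<z_\epsilon^2$.

Consider any sequence of times, and pass to a subsequence along which $K\chi^2(t)\to\sigma^2$. If $\sigma=0$, then $\Delta(t)\to0$ by (2). Suppose $\sigma>0$. By Lemma 3(1), $\sup|r-1|\to0$. A second-order expansion of $\log r$ and the Lindeberg central limit theorem show that $\log\Lambda$ is asymptotically normal with variance $\sigma^2$. Its limiting mean is $-\sigma^2/2$ under $g$ and $\sigma^2/2$ under $f^*$. Hence

$$\Delta(t)=\Pr\nolimits_{f^*}[\Lambda>1]-\Pr\nolimits_g[\Lambda>1]\to2\Phi(\sigma/2)-1<\epsilon.$$

The same holds with $f$ and $g$ interchanged. By Theorem 4, $N_{\rm mon}(K)\le N$ for large $K$. Letting $\gamma\downarrow0$ proves the upper bound in (5).

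**Lower bound (6).** Take a sequence of step pdfs that meet the requirement defining $N_{\rm det}$. Let $d_K(s)$ be the length of the piece containing $s$. We claim that, if $f'(s)\ne0$,

$$\limsup_{K\to\infty}K\,d_K(s)^3\,\frac{f'(s)^2}{f(s)}\le27z_\epsilon^2.\tag{7}$$

Suppose not. Along a subsequence, $g$ is then constant on an interval containing $s$ whose length $d$ satisfies $Kd^3f'(s)^2/f(s)=27\sigma^2$, for a fixed $\sigma>z_\epsilon$.

The first and last thirds of this interval have equal $g$-masses. Their $f$-masses differ by $(2/9+o(1))|f'(s)|d^2$. Thus one of them has masses $p_f$ and $p_g$ with

$$p_f\sim\frac{f(s)d}3,\qquad |p_f-p_g|\ge\Big(\frac19+o(1)\Big)|f'(s)|d^2=(\sigma+o(1))\sqrt{p_f/K}.$$

Observe the infinite-server queue with service time $d/3$ at the right endpoint $t$ of that third. Its length is binomial with parameters $(K,p_f)$ or $(K,p_g)$. Here $p_f\to0$ and $Kp_f\to\infty$. Since the binomial law is stochastically increasing in its success probability, the central limit theorem gives

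$$\liminf e(t)\ge2\Phi(\sigma/2)-1>\epsilon.$$

This contradiction proves (7). The number of pieces is $\int_0^Tds/d_K(s)$, so Fatou's lemma gives (6).

**Lower bound in (5).** Now take averaged pdfs that meet the requirement defining $N_{\rm FCFS}$. It suffices to prove (7) with 24 in place of 27.

Suppose this fails at $s$. By (7), there is a subsequence along which $d=d_K(s)$ satisfies $Kd^3f'(s)^2/f(s)\to24\sigma^2$, with $z_\epsilon<\sigma<\infty$. Write the piece containing $s$ as $(t-d,t]$, and put $n=\lceil\log K\rceil$.

Consider an infinite-server queue in which successive customers receive the service times $jd/(2n)$, $j=1,\dots,n$, cyclically. The arrivals in any interval have consecutive indices. Therefore

$$\Big|L(t)-\sum_{i=1}^K\psi(X_i)\Big|\le n,\qquad \psi(x)=\frac1n\sum_{j=1}^n1\Big\{t-\frac{jd}{2n}<x\le t\Big\}.$$

The function $\psi$ vanishes outside the piece. For $x=t-d+yd$ with $0<y\le1$,

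$$\psi(x)=(2y-1)^++O(1/n),\qquad f(x)-g(x)=f'(s)\,d\,(y-\tfrac12)+o(d).$$

Hence the means of $\sum_i\psi(X_i)$ under $f$ and $g$ differ by $(1+o(1))Kf'(s)d^2/12$. Both variances are $(1+o(1))Kf(s)d/6$. The squared standardized difference tends to

$$\lim\frac{Kd^3f'(s)^2}{24f(s)}=\sigma^2.$$

Since $n=o(\sqrt{Kd})$, the central limit theorem gives $e(t)\to2\Phi(\sigma/2)-1>\epsilon$, a contradiction. ∎

### 4.2 A single observation time, and arbitrary mechanisms

The exponent $1/3$ depends on both monotonicity and the demand for accuracy at all times.

**Theorem 9.** *Under the assumptions of this section, the following hold as $K\to\infty$.*

1. *Fix $t\in(0,T]$ such that $f$ is not constant on $[0,t]$. The least number of pieces of a step pdf with $e(t)\le\epsilon$ for all monotone mechanisms is $\Theta(K^{1/4})$.*
2. *The least number of pieces of a step pdf with $e(t)\le\epsilon$ for all $t$ and all mechanisms, monotone or not, is $\Theta(K^{1/2})$.*

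*Proof.* (1) Use the averaged pdf with nodes $(t/2)(j/n)^2$ and $t-(t/2)(j/n)^2$, $j=0,\dots,n$, together with $T$. It has at most $2n+1$ pieces. On a piece $(a,b]\subset[0,t/2]$,

$$|H(s)|\le\frac\beta2(s-a)(b-s)\le\frac\beta2(\sqrt b-\sqrt a)^2s=\frac{\beta t}{4n^2}\,s.$$

A symmetric bound holds on $[t/2,t]$. Apply Lemma 5 with $U(s)=-\beta t\min(s,t-s)/(4n^2)$, for both orders of $f$ and $g$. This gives

$$e(t)\le\frac{\beta}{n^2}\sqrt{\frac{Kt^3}{32f_{\min}}},$$

which proves the upper bound.

Conversely, choose an interval $J\subset(0,t)$ on which $|f'|\ge b_0>0$. A step pdf with $N$ pieces is constant on some $(s,s+d)\subset J$ with $d=|J|/N$. Then

$$|H(s+d)-2H(s+d/2)+H(s)|\ge b_0d^2/4.$$

One of these three points, say $u$, satisfies $|H(t)-H(u)|\ge b_0d^2/16$.

In the infinite-server queue with service time $t-u$, the two laws of $L(t)$ are binomial. Their variances are at most $K/4$, and their means differ by at least $Kb_0d^2/16$. By Chebyshev's inequality, $e(t)\le\epsilon$ forces $d^2=O(K^{-1/2})$.

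(2) A mechanism may release all customers or none at time $T$, according to any event determined by the arrival times. The worst error is therefore the total variation distance between the two CTBPs.

For the averaged pdf on equal pieces, $\int(f-g)^2/g=O(N^{-2})$. Pinsker's inequality gives the upper bound.

For the lower bound, put $\eta=\frac12\int(\sqrt f-\sqrt g)^2$. The distance is at least $1-(1-\eta)^K$, so we need $\eta=O(1/K)$. Choose an interval $J$ on which $|(\sqrt f)'|\ge b_1>0$. A piece that meets $J$ in length $d$ contributes at least $b_1^2d^3/24$ to $\eta$. By convexity, $\eta\ge b_1^2|J|^3/(24N^2)$. ∎

## 5 Markovian queues

### 5.1 An error bound in the 1-norm

The truncation error in [4] is measured in the 1-norm. Let $\boldsymbol\pi_f(t,K)$ and $\boldsymbol\pi_g(t,K)$ be the probability vectors of $L(t)$ under $f$ and $g$.

**Theorem 10.** *Let $g$ be the averaged pdf on $N$ equal pieces of length $h=T/N$. There is a constant $C_f$, depending only on $f$, such that every Markovian queue of Remark 2 satisfies*

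$$\|\boldsymbol\pi_f(t,K)-\boldsymbol\pi_g(t,K)\|_1\le C_f\sqrt{K/N^3},\qquad 0<t\le T-h.$$

The proof uses the following smoothing estimate, which is proved in Appendix B.

**Lemma 11.** *Consider a Markovian queue at time $\tau<t$, with $R$ customers still to arrive. Their arrival times are i.i.d. with a density on $(\tau,T]$, and each falls in $(\tau,t]$ with probability $p\le p_0<1$. For $|\varphi|\le1$, put*

$$\Psi_R(\ell)=\mathrm E[\varphi(L(t))\mid L(\tau)=\ell].$$

*Then $|\Psi_R(\ell+1)-\Psi_R(\ell)|\le C_0(1+Rp)^{-1/2}$, where $C_0$ depends only on $p_0$.*

*Proof of Theorem 10.* Let $\tau$ be the last node not exceeding $t-h$, or $\tau=0$ if $t<h$. Let $g_1$ be the pdf equal to $g$ on $[0,\tau]$ and to $f$ afterwards.

The law of $L(t)$ depends only on the restriction of the pdf to $[0,t]$. To pass from $g$ to $g_1$, it thus suffices to replace $g$ by $f$ on at most two pieces. Each contributes $O(h^3)$ to $\int(f-g)^2/g$. By Pinsker's inequality, the cost is $O(\sqrt{Kh^3})$. If $\tau=0$, we are done.

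Otherwise $h\le t-\tau<2h$ and $T-t\ge h$. Hence

$$p=\frac{F(t)-F(\tau)}{1-F(\tau)}\le p_0:=\frac{2\max f}{2\max f+f_{\min}}.$$

We change the customers' pdfs from $g_1$ to $f$ one at a time. In each step, condition on the arrival times in $[0,\tau]$ of the other $K-1$ customers. The number $R$ of these customers arriving after $\tau$ is binomial with parameters $(K-1,1-F(\tau))$. Their arrival times are i.i.d., because $g_1=f$ after $\tau$.

Let $L^s$ be the queue length at $\tau$ when the selected customer arrives at $s\le\tau$. For $|\varphi|\le1$, put $m(s)=\mathrm E[\Psi_R(L^s)]$, under the same conditioning. The step changes the conditional expectation of $\varphi(L(t))$ by $\int_0^\tau m\,dH$.

By Remark 2, $L^s$ is stochastically nondecreasing in $s$. Its mean exceeds the mean without the selected customer by an amount in $[0,1]$. For $s<s'$, a monotone coupling and Lemma 11 give

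$$|m(s')-m(s)|\le C_0(1+Rp)^{-1/2}\big(\mathrm E[L^{s'}]-\mathrm E[L^s]\big).$$

The total variation of $m$ is therefore at most $C_0(1+Rp)^{-1/2}$. Since $H(0)=H(\tau)=0$, integration by parts gives

$$\Big|\int_0^\tau m\,dH\Big|\le\frac{\beta h^2}{8}\,C_0(1+Rp)^{-1/2}.$$

Moreover,

$$\mathrm E\Big[\frac1{1+Rp}\Big]\le\frac1p\,\mathrm E\Big[\frac1{1+R}\Big]\le\frac1{pK(1-F(\tau))}\le\frac1{Kf_{\min}h}.$$

By Jensen's inequality, the $K$ steps together cost $O(Kh^2/\sqrt{Kh})=O(\sqrt{Kh^3})$. Taking the supremum over $\varphi$ completes the proof. ∎

When the service rates are piecewise constant, the procedure of [4] can be run with $g$. For $t\le T-h$, its total error relative to the smooth model is at most its truncation error plus the bound of Theorem 10.

### 5.2 The threshold for the CTBP/M/$c$ queue

The lower bounds in Section 4 use queues adapted to the partition. The next result requires no such adaptation.

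**Theorem 12.** *Fix $c<\infty$ and $\mu>0$, and consider the CTBP/M/$c$ queue with service rate $K\mu$ per server. Suppose that, for some $t_0\in(0,T)$,*

$$f<c\mu\ \text{ on }[0,t_0),\qquad f(t_0)=c\mu,\qquad f'(t_0)>0.$$

*Let $g$ be the averaged pdf on $N$ equal pieces, and let $K,N\to\infty$. Then $\sup_te(t)\to0$ if $N/K^{1/3}\to\infty$, and $\sup_te(t)\to1$ if $N/K^{1/3}\to0$.*

*Proof.* The first assertion follows from (4). For the second, put $h=T/N$, so that $h\to0$ and $Kh^3\to\infty$. Let $a$ be the first node with $a\ge t_0$. Define

$$y_f(s,t)=F(t)-F(s)-c\mu(t-s),\qquad x_f(t)=\max_{s\le t}y_f(s,t),$$

and define $y_g$ and $x_g$ in the same way.

For small $h$, both $f$ and $g$ are at least $c\mu$ on $(a,a+h]$. The increment of $x_f-x_g$ from $a$ to $a+h/2$ is therefore

$$H(a+h/2)\sim-f'(t_0)h^2/8.$$

At one of these two times, $|x_f-x_g|$ is at least a constant multiple of $h^2$. It thus suffices to show that, for $t\in\{a,a+h/2\}$ and under either pdf,

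$$\frac{L(t)-Kx(t)}{Kh^2}\to0\quad\text{in probability.}\tag{8}$$

Generate potential departures by a Poisson process of rate $cK\mu$. Let the queue use each one with probability $\min(L,c)/c$. Let $Q$ be the length of a queue with the same arrivals that uses each one whenever it is nonempty. The difference $L-Q$ is nonnegative and can grow only when $L<c$, so $Q\le L\le Q+c$. Furthermore,

$$Q(t)=\sup_{s\le t}\{Ky(s,t)+W(s)\},$$

where $W(s)$ is the centered number of arrivals minus potential departures in $(s,t]$.

We have $\mathrm E[\sup_{0\le t-s\le u}|W(s)|]=O(\sqrt{Ku})$. For the Poisson part, this follows from Doob's inequality. For the arrival part, condition on the count in $(t-u,t]$, whose variance is $O(Ku)$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality.

On $[0,t_0]$, $c\mu-f(s)$ is at least a constant multiple of $t_0-s$. Also $t-t_0\le2h$ and $|H|=O(h^2)$. Hence there are constants $b,C_1>0$ such that

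$$y(s,t)\le-b(t-s)^2\quad\text{whenever }t-s\ge C_1h.$$

Apply Markov's inequality on the ranges $2^jC_1h\le t-s\le2^{j+1}C_1h$, $j\ge0$. The probability that $Ky+W$ is positive on any of them is

$$O\Big(\sum_{j\ge0}(K8^jh^3)^{-1/2}\Big)\to0.$$

On $t-s\le C_1h$, the expected supremum of $|W|$ is $O(\sqrt{Kh})=o(Kh^2)$. This proves (8). ∎

### 5.3 A numerical illustration

The 30 step heights in the example of [4] are proportional to the midpoint values of

$$f(s)\propto(s+5)^2e^{-s/40},\qquad 0\le s\le300.$$

For this pdf, $I(f)\approx2.57$. At $K=1{,}000$, formula (5) gives about 36 pieces for $\epsilon=0.05$ and about 104 pieces for $\epsilon=0.01$. These are leading-order values. For a given partition and finite $K$, a rigorous bound is supplied by (1) and (2).

## 6 Conclusion

We studied the error caused by replacing a smooth positive arrival density with a step function. Over monotone mechanisms, the worst error is determined by the isotonic regression of the likelihood ratio. This removes the accumulation of errors across pieces and reduces the required number of pieces from order $K^{1/2}$ to order $K^{1/3}$. The proof also gives nearly optimal partitions: away from the endpoints and the zeros of $f'$, their lengths are approximately proportional to $(f/f'^2)^{1/3}$.

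Two points remain open. If the step heights are free, or if only i.i.d. service times are allowed, Theorem 7 places the constant in the denominator between 24 and 27 without determining it. Also, the 1-norm bound of Theorem 10 does not cover times after $T-h$, although the bounds on tail probabilities do.

## Appendix A. Proof of Lemma 8

Put $\delta=\sqrt h$ and $b=\sup|H|=O(h^2)$. All error terms below are uniform in $t$, by the uniform continuity of $f'$ and $w$.

Write $\kappa=f'(t)$ and $d=h/w(t)$. Suppose $|s-t|\le\delta$, and let $\bar s$ be the midpoint of the piece containing $s$. That piece has length $d+o(h)$, and

$$H'(s)=\kappa(s-\bar s)+o(h),\qquad H(s)=\frac\kappa2\Big((s-\bar s)^2-\frac{d^2}4\Big)+o(h^2).$$

Thus $H(s)$ lies within $o(h^2)$ of the interval $J$ with endpoints $0$ and $-\kappa d^2/8$, and

$$H'(s)^2=2\kappa H(s)+\kappa^2d^2/4+o(h^2).\tag{9}$$

For $0\le s\le t$, define

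$$M_t(s)=\min_{[\max(s,t-\delta),\,t]}H.$$

This function is Lipschitz and nondecreasing. At almost every $s$, either $M_t'=0$, or $s\ge t-\delta$, $M_t=H$ and $M_t'=H'$. Use (9) for one factor of $(M_t')^2$ and substitute $v=M_t(s)$. We obtain

$$\int_0^t(M_t')^2\le\int_J\sqrt{2\kappa v+\kappa^2d^2/4}\;dv+o(h^3)=\frac{\kappa^2d^3}{24}+o(h^3).$$

Now set

$$V_t(s)=M_t(s)-2b\min\{1,(t-s)/\delta\}.$$

Then $V_t\le H$ on $[0,t]$ and $V_t(t)=H(t)$. The squared derivative of the subtracted term has integral at most $4b^2/\delta=o(h^3)$. Also, $g=f(t)+o(1)$ wherever $V_t'\ne0$. The triangle inequality in $L^2$ gives

$$\int_0^t\frac{(V_t')^2}{g}\le\frac{h^3}{24}\rho(t)+o(h^3).$$

The same argument at the origin applies to

$$V_0(s)=\min_{[0,\,\min(s,\delta)]}H-2b\min\{1,s/\delta\}.$$

It gives $V_0\le H$, $V_0(0)=0$ and $\int_0^t(V_0')^2/g\le h^3\rho(0)/24+o(h^3)$. The function $U=\max(V_0,V_t)$ is admissible in Lemma 5, and $(U')^2\le(V_0')^2+(V_t')^2$ almost everywhere.

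It remains to bound the last term in (3). If $t\le T-\delta$, it is $O(h^4/\delta)=o(h^3)$. Otherwise, let $t\in(T_{n-1},T_n]$. Since $H(t)=-\int_t^{T_n}(f-g)$, the Cauchy–Schwarz inequality gives

$$\frac{H(t)^2}{1-G(t)}\le\int_{T_{n-1}}^{T_n}\frac{(f-g)^2}{g}=\frac{h^3}{12}\rho(T)+o(h^3).$$

Adding the three bounds proves the inequality. Interchanging $f$ and $g$ replaces $H$ by $-H$, $\kappa$ by $-\kappa$, and the weight $g$ by $f$. The estimates are unchanged. ∎

## Appendix B. Proof of Lemma 11

We may assume $Rp\ge1$, since the difference is at most 2. Start two queues $L_1$ and $L_0$ at time $\tau$ from $\ell+1$ and $\ell$. Feed them with independent samples of $R$ arrival times, and use the basic coupling for departures.

Let $Z(s)$ be the number of arrivals to $L_1$ minus the number to $L_0$ in $(\tau,s]$. Let $\zeta$ be the first time at which the queues meet. Before $\zeta$,

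$$1\le L_1-L_0\le1+Z.$$

Hence $\zeta$ is no later than the first time at which $Z=-1$.

While $Z\ge0$, queue 1 has no more customers to come than queue 0. Each jump of $Z$ is then upward with conditional probability at most $1/2$. Thus $Z$, stopped at $-1$, is a bounded supermartingale starting from 0. Since it stays at or above $-1$,

$$\mathrm E\,|Z(\zeta\wedge t)|\le2.\tag{10}$$

The jump chain of the stopped process is dominated by a simple symmetric random walk. That walk avoids $-1$ for $n$ steps with probability $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

The number of jumps of the unstopped process $Z$ in $(\tau,t]$ is binomial with parameters $(2R,p)$. By Chebyshev's inequality, it is below $Rp$ with probability at most $2/(Rp)$. Therefore

$$\Pr[\zeta>t]\le3/\sqrt{Rp}.\tag{11}$$

On $\{\zeta\le t\}$, let $R_1$ and $R_0$ be the numbers of customers still to come at $\zeta$, so that $|R_1-R_0|=|Z(\zeta)|$. Given the past, each of these customers arrives by $t$ with a common probability $p'\le p$.

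We now redraw the two futures, coupling their numbers of arrivals in $(\zeta,t]$ maximally. If these numbers agree, we use the same arrival times and departures, so that $L_1(t)=L_0(t)$.

The likelihood ratio of the binomial law $(n,p')$ to the binomial law $(n+1,p')$ at $j$ is $(n+1-j)/((n+1)(1-p'))$. Its variance under the latter law is $p'/((n+1)(1-p'))$. The total variation distance between the two laws is therefore at most $((n+1)(1-p_0))^{-1/2}$. By the triangle inequality, the redrawn coupling fails with conditional probability at most

$$\frac{|Z(\zeta)|}{\sqrt{(1+\min(R_0,R_1))(1-p_0)}}.\tag{12}$$

Each $R_i$ is at least the number of arrivals after $t$ in the corresponding original sample. By Chebyshev's inequality,

$$\Pr[\zeta\le t,\ \min(R_0,R_1)<R(1-p)/2]\le\frac{8}{R(1-p_0)}.$$

Combining this with (10)–(12) gives $\Pr[L_1(t)\ne L_0(t)]=O((Rp)^{-1/2})$, with a constant depending only on $p_0$. The lemma follows. ∎

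## References

1. Bet, G., van der Hofstad, R., van Leeuwaarden, J.S.H.: Heavy-traffic analysis through uniform acceleration of queues with diminishing populations. Math. Oper. Res. 44, 821–864 (2019)
2. Boxma, O., Kella, O., Mandjes, M.: Finite customer-pool queues. arXiv:2410.06890
3. Freedman, D., Diaconis, P.: On the histogram as a density estimator: $L_2$ theory. Z. Wahrsch. Verw. Gebiete 57, 453–476 (1981)
4. Hayashi, K., Inoue, Y., Takine, T.: Time-dependent queue length distribution in queues fed by $K$ customers in a finite interval. arXiv:2412.06452
5. Hayashi, K., Inoue, Y., Takine, T.: Computing transient probabilities in Markovian queues with balking conditional on a fixed number of joined customers. arXiv:2608.19560
6. Honnappa, H., Jain, R., Ward, A.R.: A queueing model with independent arrivals, and its fluid and diffusion limits. Queueing Syst. 80, 71–103 (2015)
7. Huber, P.J., Strassen, V.: Minimax tests and the Neyman–Pearson lemma for capacities. Ann. Statist. 1, 251–263 (1973)
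8. Kanazawa, Y.: An optimal variable cell histogram. Commun. Statist. Theory Methods 17, 1401–1422 (1988)
9. Kiefer, J., Wolfowitz, J.: On the theory of queues with many servers. Trans. Amer. Math. Soc. 78, 1–18 (1955)
10. Kim, S.-H., Whitt, W.: Are call center and hospital arrivals well modeled by nonhomogeneous Poisson processes? Manuf. Serv. Oper. Manag. 16, 464–480 (2014)
11. Newell, G.F.: Queues with time-dependent arrival rates I: The transition through saturation. J. Appl. Probab. 5, 436–451 (1968)
12. Robertson, T., Wright, F.T., Dykstra, R.L.: Order Restricted Statistical Inference. Wiley (1988)
13. Westling, T., Downes, K.J., Small, D.S.: Nonparametric maximum likelihood estimation under a likelihood ratio order. arXiv:1904.12321
14. Zeifman, A.I., Korolev, V.Yu.: On perturbation bounds for continuous-time Markov chains. Statist. Probab. Lett. 88, 66–72 (2014)
15. Zheng, Z., Honnappa, H., Glynn, P.W.: Approximating systems fed by Poisson processes with rapidly changing arrival rates. arXiv:1807.06805
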